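# The $(2^{n+1}-2)$-ray algorithm: sharp bounds on accuracy and number of steps for concave utilities and generic endowments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplicial algorithm of Doup, van der Laan and Talman is analysed for exchange economies with $n+1$ commodities and continuous, concave, nondecreasing and nonsatiated utility functions. Demand may be set-valued. The starting point is a fixed interior price vector and the grid size is $1/m$. For almost all endowments the algorithm ends within distance $O(m^{-1/2})$ of an exact equilibrium. Averaged over a box of positive endowments it makes $O(m^{n/2})$ steps, although the triangulation has of the order of $m^n$ simplices. The step bound holds for $n\ge5$. It holds for $n\ge3$ if the algorithm starts in the barycentre or uses the excess demand itself as label. In these two cases the limiting price adjustment process has, for almost all endowments, a path of finite length to an equilibrium. For the original labelling and the barycentric start, neither exponent can be improved.

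Keywords: exchange economy, simplicial algorithm, error bound, price adjustment, monotone operator

## 1. Introduction

An equilibrium of an exchange economy with $n+1$ commodities is a vector in the price simplex $S^n=\{p\in R^{n+1}_+\mid \sum_jp_j=1\}$ at which no commodity is in excess demand. Simplicial algorithms approximate such a vector by following a path through a triangulation [Scarf (1967), van der Laan and Talman (1979)]. We study the $(2^{n+1}-2)$-ray algorithm of Doup, van der Laan and Talman (1984). From a starting point $v$ it follows prices $p$ with

$$p_j/v_j=\max_i\,p_i/v_i\ \text{ if }\bar g_j(p)>0,\qquad p_j/v_j=\min_i\,p_i/v_i\ \text{ if }\bar g_j(p)<0. \tag{1.1}$$

Here $\bar g$ is the piecewise linear interpolation of a label $g$ on a triangulation with grid size $1/m$. The original label is the excess demand $z$ minus the mean of its components. The label $g=z$ is considered as well.

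For continuous $z$, under a nondegeneracy assumption and a boundary condition, these authors prove finite termination. Their Theorem 3.3 bounds the excess demands at the end point by $2\varepsilon$ if $z$ varies by less than $\varepsilon$ on each simplex. It does not estimate the distance to an equilibrium, and its bound does not tend to zero when demand jumps. The number of steps and the limit of the paths are also left open.

Later work treats these questions under other hypotheses.

*Accuracy.* Saigal (1977) obtains rates for simplicial methods at nonsingular zeros of smooth functions. Without smoothness, approximate solutions are near exact ones, but with no rate [Anderson (1986)]. They can also be related to equilibria of nearby economies [Postlewaite and Schmeidler (1981)].

*Number of steps.* For general fixed point problems in fixed dimension, the best worst-case number of evaluations has order $m^{n-1}$ [Hirsch, Papadimitriou and Vavasis (1989), Chen and Deng (2008)]. Attias et al. (2026) obtain much smaller bounds after a random perturbation, by a covering method for Lipschitz maps and by a homotopy method for maps with a Lipschitz Jacobian. These results do not apply to a demand with jumps.

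*The limit.* With $z$ in place of $\bar g$, (1.1) is the price adjustment process of van der Laan and Talman (1987). For smooth economies Herings (1997) proves that it generically defines a unique arc to an equilibrium; see also the survey of Herings (2024). Mere continuity gives a connected set [Herings (2002)]. Van den Elzen and Kremers (2006) obtain a path for a related process in semi-algebraic economies.

In this paper the utility functions are only assumed to be continuous, concave, nondecreasing and nonsatiated. We prove the following for every fixed interior $v$.

1. For almost all endowments the end point is within $O(m^{-1/2})$ of an exact equilibrium (Theorem 3.2).
2. The mean number of steps over a box of endowments is $O(m^{n/2})$ if $n\ge5$. If $v$ is the barycentre or $g=z$, this holds for $n\ge3$ (Theorem 3.4).
3. If $v$ is the barycentre or $g=z$, then for almost all endowments every limit of the paths contains an arc of finite length from $v$ to an equilibrium (Theorem 3.5).
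4. For the original labelling and the barycentric start, the exponents $1/2$ and $n/2$ are best possible (Theorem 4.3).

The constants depend on the dimension and the utilities. We do not treat arbitrary continuous functions $z$, and we do not claim that the arc is unique.

Several of the tools are classical. Demand is described by welfare weights as in Negishi (1960), and the resulting monotone set is parametrized as in Minty (1962). The square root arises as in Brøndsted and Rockafellar (1965). Treating endowments as regular values goes back to Debreu (1970); nonsmooth versions under additional hypotheses are due to Rader (1973), Páscoa and Werlang (1999) and Shannon and Zame (2002). The additional ingredient behind the exponent $n/2$ is that monotonicity confines the data of the visited simplices locally to a slab of width $O(1/m)$.

Section 2 describes the economy, the subdivision and the algorithm. Section 3 contains the upper bounds, and section 4 the economy showing that they are sharp.

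## 2. The economy and the subdivision of $S^n$

Let $n\ge2$. We write $e$ for the vector of ones, $e(j)$ for the $j$-th unit vector and $|\cdot|$ for the Euclidean norm. There are $H$ consumers.

**Assumption 2.1.** Each utility function $u_h:R^{n+1}_+\to R$ is continuous, concave and nondecreasing, and has no maximum.

This assumption is in force throughout. We normalize $u_h(0)=0$. Notice that $u_h(\theta e)$ is strictly increasing in $\theta$.

The endowments $\omega=(\omega^1,\dots,\omega^H)$ range over $\Omega=[\alpha,\beta]^{H(n+1)}$, where $0<\alpha<\beta$ are arbitrary, and $W=\sum_h\omega^h$. Fix $v$ in the interior of $S^n$ and put $\nu=\min_jv_j$ and $B_0=2H\beta/\nu$. To define demand at all prices, fix $B>B_0$ and let $X=[0,B]^{n+1}$.

Let $U_h(p)$ be the maximum of $u_h$ on $\{x\in X\mid p\cdot x=p\cdot\omega^h\}$, and let $D_h(p)$ be the set of maximizers. The maximum is the same under the constraint $p\cdot x\le p\cdot\omega^h$. As incomes are at least $\alpha$, the correspondence $D_h$ has a closed graph in $(p,\omega)$. The equilibrium set is

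$$E(\omega)=\Big\{p\in S^n\ \Big|\ \sum_hx^h\le W\text{ for some }x^h\in D_h(p)\Big\}.$$

By concavity, a bundle in $D_h(p)$ with all components below $B$ remains optimal when the bound is removed. Hence $E(\omega)$ is the usual set of equilibrium prices with free disposal.

The letter $K$ denotes positive constants which may change from line to line. They depend only on $n$, $H$, the utilities, $v$, $\alpha$, $\beta$, $B$ and the vector $c$ introduced below.

For a sign vector $s$, let $I^+$, $I^0$ and $I^-$ be the sets on which it equals $+1$, $0$ and $-1$. We always require $I^+$ and $I^-$ to be nonempty. The region

$$A(s)=\{p\in S^n\mid p_j/v_j\text{ is maximal for }j\in I^+\text{ and minimal for }j\in I^-\}$$

has dimension $t=|I^0|+1$. Its linear span contains $v$ and all $e(j)$, $j\in I^0$. On $A(s)$ we have $p_j\ge\nu$ for $j\in I^+$.

We use three properties of the V-triangulation with grid size $1/m$. They follow from Definition 2.3 of Doup, van der Laan and Talman (1984).

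- Each $A(s)$ is subdivided into $t$-simplices of $t$-dimensional volume at least $m^{-t}/K$.
- Each simplex has $\ell_1$-diameter at most $\delta=2n/m$.
- If $v$ is the barycentre, all coordinates of vertices are integer multiples of $1/(m\,(n+1)!)$.

At every vertex $y$ choose $x^h(y)\in D_h(y)$, with $x^h_j(y)=B$ when $y_j=0$. The choice is otherwise arbitrary. Put

$$z(y)=\sum_hx^h(y)-W,\qquad g(y)=z(y)-(c\cdot z(y))\,e,$$

where $c$ is either zero or an interior point of $S^n$. The original labelling is $c=e/(n+1)$. Piecewise linear interpolations are denoted by $\bar x^h$, $\bar z$ and $\bar g$.

**Definition 2.2.** A vector *conforms* to $s$ if it is nonnegative on $I^+$, zero on $I^0$ and nonpositive on $I^-$. A point $p\in A(s)$ is *$s$-complete* if $\bar g(p)$ conforms to $s$. It is *complete* if in addition $\bar g(p)\le0$ or $\bar g(p)\ge0$. A $t$-simplex in $A(s)$ is $s$-complete if it contains an $s$-complete point.

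If $c\ne0$, then $c\cdot\bar g=0$, so that $\bar g$ vanishes at a complete point.

**Lemma 2.3.** If $p$ is $s$-complete, then $\sum_h\bar x^h(p)\le B_0e$, all components of $p$ are positive, and $|p\cdot(\bar x^h(p)-\omega^h)|\le B\delta$. If $p$ is complete, then $\bar z(p)\le K\delta e$.

*Proof.* Let $i\in I^+$. At each vertex $y\in A(s)$ we have $\nu\sum_hx^h_i(y)\le y\cdot W\le H\beta$. Hence $\bar z_i(p)\le H\beta/\nu$. For $j\notin I^+$, conformity gives $\bar z_j(p)\le\bar z_i(p)$. This proves the first bound. It excludes $p_j=0$, which would give $\bar x^h_j(p)=B$. The budget estimate follows by averaging

$$p\cdot(x^h(y)-\omega^h)=(p-y)\cdot(x^h(y)-\omega^h).$$

In particular $|p\cdot\bar z(p)|\le HB\delta$.

Let $p$ be complete. If $c\neq0$, then $\bar z(p)=(p\cdot\bar z(p))e$. If $c=0$, then either $\bar z(p)\le0$, or $\bar z(p)$ is nonnegative and vanishes outside $I^+$. In the last case $\nu\bar z_i(p)\le p\cdot\bar z(p)$ for $i\in I^+$. □

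The algorithm therefore never reaches the boundary of $S^n$. Section 3 of Doup, van der Laan and Talman (1984) then yields the following property, which is all that we use.

**Property 2.4.** The algorithm traces a piecewise linear path from $v$ to a complete point. Each step traverses a line segment of $s$-complete points in an $s$-complete simplex $\sigma$, and no pair $(s,\sigma)$ occurs twice.

For $c=0$ the stopping rule is the one at the end of that section. For $c\ne0$ the argument there applies to the labels $c_jg_j$, which sum to zero. Degeneracy is resolved as usual by a small generic perturbation of the vectors $z(y)$. Letting the perturbation vanish along a subsequence with a constant sequence of simplices gives Property 2.4 for the unperturbed labels.

**Lemma 2.5.** We have $|U_h(p)-U_h(p')|\le K|p-p'|$. Furthermore, there are $m_0$ and $\Lambda$, independent of $\omega$, with the following property. For $m\ge m_0$ and every vertex $y$ of an $s$-complete simplex, $x^h(y)$ maximizes $\lambda_hu_h(x)-y\cdot x$ on $X$ for some $\lambda_h\in[1/\Lambda,\Lambda]$.

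*Proof.* Let $x\in D_h(p)$ and $\varepsilon=\|p-p'\|_1$. The bundle $\theta x$, with $\theta=p'\cdot\omega^h/(p'\cdot\omega^h+B\varepsilon)$, is affordable at $p'$. Thus

$$U_h(p')\ge\theta U_h(p)\ge U_h(p)-B\varepsilon\,u_h(Be)/\alpha,$$

which proves the first assertion. Together with concavity it gives, for $p$ and $y$ in one simplex,

$$U_h(y)\le u_h(\bar x^h(p))+K\delta. \tag{2.1}$$

Since income is positive, there is a multiplier $\mu\ge0$ with

$$u_h(x)-\mu\,y\cdot(x-\omega^h)\le U_h(y)\qquad\text{for all }x\in X,$$

with equality at $x^h(y)$. Taking $x=0$ gives $\mu\le u_h(Be)/\alpha$. Taking $x=Be$, and using (2.1) and Lemma 2.3 at an $s$-complete point, gives

$$\mu B\ge u_h(Be)-u_h(B_0e)-K\delta.$$

For large $m$ the right side is bounded away from zero. Put $\lambda_h=1/\mu$. □

**Definition 2.6.** A *state* consists of prices $p\in S^n$, weights $\lambda\in[1/(2\Lambda),2\Lambda]^H$, bundles $x^h$ maximizing $\lambda_hu_h(x)-p\cdot x$ on $X$, and a vector $r$ with

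$$\sum_hx^h\le r\le HBe,\qquad p\cdot r=\sum_hp\cdot x^h.$$

Its utilities and expenditures are $a_h=u_h(x^h)$ and $b_h=p\cdot x^h$.

The states form a compact set which does not depend on $\omega$. For $m\ge m_0$, each vertex $y$ of an $s$-complete simplex carries a state with $r=\sum_hx^h(y)$, $a_h=U_h(y)$ and $b_h=y\cdot\omega^h$.

Let $A$ be either $S^n$ or a region $A(s)$. Let $V$ be the linear space parallel to $A$, and $\Pi$ the orthogonal projection on $V$. To a state with $p\in A$ we assign the following vectors in $R^H\times V$:

$$\varphi=(a,\Pi p),\qquad\psi=(\lambda,-\Pi r),\qquad\xi=\varphi+\psi.$$

**Lemma 2.7.** Any two states with prices in $A$ satisfy

$$(\varphi-\varphi')\cdot(\psi-\psi')\ge0,\qquad |b-b'|\le K|\varphi-\varphi'|. \tag{2.2}$$

For $w$ in the linear span of $A$,

$$w\cdot r=(w-(e\cdot w)p)\cdot\Pi r+(e\cdot w)\sum_hb_h. \tag{2.3}$$

Consequently $p$, $b$ and $w\cdot r$ are Lipschitz functions of $\xi$ on the compact set $\Xi(A)$ of values of $\xi$.

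*Proof.* Optimality of $x^h$ gives

$$\lambda_h(a_h-a'_h)\ge p\cdot(x^h-x'^h). \tag{2.4}$$

Summing over $h$ yields $\lambda\cdot(a-a')\ge p\cdot(r-r')$. Add the same inequality with the states interchanged. As $p-p'\in V$, this is the first part of (2.2). Inequality (2.4) also gives

$$b_h-b'_h\le\lambda_h(a_h-a'_h)+(p-p')\cdot x'^h,$$

and the second part follows by symmetry. Equation (2.3) holds because $w-(e\cdot w)p\in V$. Finally, (2.2) implies $|\varphi-\varphi'|^2+|\psi-\psi'|^2\le|\xi-\xi'|^2$. □

## 3. The analysis of the algorithm

We use three standard facts, in which $\mathcal H^1$ is one-dimensional Hausdorff measure.

(F1) If $F:R^N\to R^N$ is Lipschitz, then almost every value is *regular*: at each of its preimages $F$ has an invertible derivative. This follows from Rademacher's theorem and the area formula [Federer (1969, 3.1.6 and 3.2.3)].

(F2) If $F$ is a Lipschitz map from a compact subset of $R^{N+1}$ to $R^N$, then $\int\mathcal H^1(F^{-1}(\omega))\,d\omega<\infty$ [Federer (1969, 3.2.11)].

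(F3) In a compact connected subset of Euclidean space with finite $\mathcal H^1$-measure, any two points are joined by an arc of finite length [Falconer (1985, chapter 3)].

We begin with the accuracy. The number $m_0$ is enlarged when necessary.

**Lemma 3.1.** Let $m\ge m_0$ and let $\bar p$ be complete. There is a state with

$$|p-\bar p|+|r-W|+\sum_h|b_h-p\cdot\omega^h|\le K\sqrt\delta.$$

*Proof.* Consider the closed convex set

$$C=\Big\{(a,-r)\ \Big|\ a_h\le u_h(x^h)\text{ for all }h\text{ and }r\ge\sum_hx^h,\text{ for some }x^1,\dots,x^H\in X\Big\}.$$

Write $\bar p=\sum_i\theta_iy^i$ in an $s$-complete simplex. The state at $y^i$ gives a point $w^i=(a^i,-r^i)$ of $C$ with outer normal $\ell^i=(\lambda^i,y^i)$. Let $\bar w=(\bar a,-\bar r)$ and $\bar\ell$ be their averages with weights $\theta_i$. Averaging $\ell^i\cdot(w-w^i)\le0$ gives, for all $w\in C$,

$$\bar\ell\cdot(w-\bar w)\le\sum_i\theta_i(\ell^i-\bar\ell)\cdot(w^i-\bar w)\le K\delta.$$

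The last inequality holds because $a^i-\bar a$ and $y^i-\bar p$ are $O(\delta)$, while $\lambda^i$ and $r^i$ are bounded.

Let $\tilde r$ be the componentwise maximum of $\bar r$ and $W$, and put $\tilde w=(\bar a,-\tilde r)\in C$. By Lemma 2.3, $|\tilde r-W|\le K\delta$ and

$$\bar p\cdot(\tilde r-\bar r)=\bar p\cdot(\tilde r-W)-\bar p\cdot\bar z(\bar p)\le K\delta.$$

Thus $\bar\ell\cdot(w-\tilde w)\le K\delta$ on $C$.

Now let $w=(a,-r)$ be the point of $C$ nearest to $\tilde w+\bar\ell$. Then $\ell=\tilde w+\bar\ell-w$ is an outer normal at $w$. From $\ell\cdot(\tilde w-w)\le0$ we get

$$|\ell-\bar\ell|^2=|w-\tilde w|^2\le\bar\ell\cdot(w-\tilde w)\le K\delta.$$

Normals of $C$ are nonnegative. For large $m$ we can therefore rescale $\ell$ to a vector $(\lambda,p)$ within $K\sqrt\delta$ of $\bar\ell$, with $p\in S^n$ and $\lambda\in[1/(2\Lambda),2\Lambda]^H$. Also $|r-W|\le K\sqrt\delta$, so $r\le HBe$.

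Take bundles $x^h$ which show that $w\in C$. Since $w$ maximizes $\lambda\cdot a-p\cdot r$ on $C$, we have $a_h=u_h(x^h)$ and $p\cdot r=\sum_hp\cdot x^h$, and each $x^h$ maximizes $\lambda_hu_h(x)-p\cdot x$. So this is a state. Comparing it with the state at $y^1$ by (2.2) gives $|b_h-y^1\cdot\omega^h|\le K\sqrt\delta$. □

**Theorem 3.2.** Let Assumption 2.1 hold.

(a) For all $\omega\in\Omega$ and $m\ge m_0$, every complete point is within $Km^{-1/2}$ of an equilibrium for endowments $\omega'$ with $|\omega'-\omega|\le Km^{-1/2}$.

(b) For almost all $\omega\in\Omega$ there is a number $K(\omega)$ such that, for every $m$ and every complete point $\bar p$,

$$\operatorname{dist}(\bar p,E(\omega))\le K(\omega)\,m^{-1/2}.$$

*Proof.* For $h\ge2$ write $\omega^h=\omega_0^h+\tau_he$ with $e\cdot\omega^h_0=0$. Then $(\omega_0,\tau,W)$ is a linear coordinate system for $\omega$. Take $A=S^n$ in Lemma 2.7 and define, in these coordinates,

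$$F(\xi,\omega_0)=\big(\omega_0,\ (b_h-p\cdot\omega_0^h)_{h\ge2},\ r\big)$$

for $\xi\in\Xi(S^n)$ and $\omega_0$ in a large ball. This map is Lipschitz. Its argument lies in a space of dimension $H+n+(H-1)n=H(n+1)$, which is the dimension of $\omega$. Extend it to a Lipschitz map on that space.

If $\xi$ comes from a state and $\omega'=F(\xi,\omega_0)$, then $\sum_h\omega'^h=r$ and $b_h=p\cdot\omega'^h$ for $h\ge2$. The equality $p\cdot r=\sum_hb_h$ gives the same for $h=1$. Thus $p$ is an equilibrium for $\omega'$ whenever $\omega'$ is in or sufficiently near $\Omega$. The state of Lemma 3.1 satisfies

$$|F(\xi,\omega_0)-\omega|\le K\sqrt\delta, \tag{3.1}$$

which proves (a). Letting $m\to\infty$ and using compactness of $\Xi(S^n)$ shows that $E(\omega)$ is nonempty and contains all limits of complete points.

For (b), let $\omega$ be a regular value of $F$. Suppose that $\sqrt m\operatorname{dist}(\bar p,E(\omega))\to\infty$ along a sequence of complete points. Then $m\to\infty$. Along a subsequence the vectors $\xi$ in (3.1) converge to some $\xi^*\in\Xi(S^n)$ with $F(\xi^*,\omega_0)=\omega$. The derivative at this point is invertible, so (3.1) gives $|\xi-\xi^*|=O(\sqrt\delta)$. Hence $\bar p$ is within $O(\sqrt\delta)$ of the equilibrium $p(\xi^*)$, a contradiction. Now apply (F1). □

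We turn to the number of steps. Let $N_{m,s}(\omega)$ count the simplices that are $s$-complete for at least one choice of the bundles $x^h(y)$. It is upper semicontinuous in $\omega$, hence measurable. By Property 2.4 the algorithm makes at most $N_m(\omega)=\sum_sN_{m,s}(\omega)$ steps.

Call a $k\times(n+1)$ matrix $L$ and a vector $d$ *admissible* for $s$ if

- the rows of $L$ are linearly independent and lie in the span of $A(s)$;
- $Ld=0$, and $p\cdot d\ge\nu$ on $A(s)$;
- $Lz=0$ whenever $z-(c\cdot z)e$ conforms to $s$.

We allow $k=0$. Given such a pair, let $J$ be a right inverse of $L$ and write

$$\omega^1=\omega_0^1+\tau_1d+J\eta,\qquad\omega^h=\omega^h_0+\tau_hd\quad(h\ge2).$$

The linear map $(\tau,\eta)\mapsto\omega-\omega_0$ on $R^H\times R^k$ is injective. Letting $\omega_0$ range over a complement of its image, we obtain new linear coordinates $(\omega_0,\tau,\eta)$. For $p\in A(s)$, the equations $Lr=LW$ and $b_h=p\cdot\omega^h$ become

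$$\eta=Lr-L\sum_h\omega_0^h,\qquad \tau_h=\frac{b_h-p\cdot\omega_0^h-\mathbf 1_{h=1}\,p\cdot J\eta}{p\cdot d}. \tag{3.2}$$

**Lemma 3.3.** Suppose that $s$ has an admissible pair with $k$ rows, and let $t=\dim A(s)$. For $m\ge m_0$,

$$\int_\Omega N_{m,s}\,d\omega\le\begin{cases}Km^{t}&\text{if }k=0,\\ Km^{t-1}\log m&\text{if }k=1,\\ Km^{t-(k+1)/2}&\text{if }k\ge2.\end{cases}$$

*Proof.* Fix $\omega_0$. Let $T$ be the set of $(p,\tau,\eta)$ such that $\omega\in\Omega$ and $p$ lies in a simplex counted by $N_{m,s}(\omega)$. We estimate its $(t+H+k)$-dimensional measure, using Lemma 2.7 with $A=A(s)$.

*Step 1: division into classes.* For each element of $T$ choose such a simplex, the bundles, and an $s$-complete point $\sum_i\theta_iy^i$ in it. Let $\varphi^i,\psi^i$ belong to the state at $y^i$, and let $\bar\varphi,\bar\psi$ be their averages. By Lemma 2.5, $|\varphi^i-\bar\varphi|\le K\delta$. Put

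$$G_i=\psi^i-\bar\psi,\qquad S=\delta+\sum_i\theta_i|G_i|.$$

Define the *level* $l\ge0$ by $2^l\delta\le S<2^{l+1}\delta$, and let $\rho=2^{l/2}\delta$. Since $S\le K$,

$$\rho^2\le\delta S<2\rho^2,\qquad\delta\le\rho\le K\sqrt\delta.$$

Partition $R^H\times V$ into cubes of side $\rho$. A *class* consists of the elements of one level for which $\bar\varphi+\bar\psi$ lies in one cube. There are at most $K\rho^{-(H+t)}$ classes of level $l$.

*Step 2: a class lies in a small ball.* Take two elements of a class, the second marked by primes. Put $\Delta\varphi=\bar\varphi-\bar\varphi'$ and $\Delta\psi=\bar\psi-\bar\psi'$. By (2.2), for all vertices $i$ of the first simplex and $j$ of the second,

$$\Delta\varphi\cdot(\psi^i-\psi'^j)\ge-K\delta\,|\psi^i-\psi'^j|.$$

Averaging over $j$ gives

$$\Delta\varphi\cdot(G_i+\Delta\psi)\ge-K\delta\,(|G_i|+|\Delta\psi|+S'). \tag{3.3}$$

Averaging also over $i$ gives $\Delta\varphi\cdot\Delta\psi\ge-K(\rho^2+\delta|\Delta\psi|)$. As $|\Delta\varphi+\Delta\psi|\le K\rho$, we find $|\Delta\varphi|^2+|\Delta\psi|^2\le K(\rho^2+\rho|\Delta\psi|)$. Therefore

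$$|\Delta\varphi|+|\Delta\psi|\le K\rho. \tag{3.4}$$

*Step 3: a class lies in a thin slab.* Substituting (3.4) in (3.3) yields $\Delta\varphi\cdot G_i\ge-K(\delta|G_i|+\rho^2)$. The numbers $\theta_i\,\Delta\varphi\cdot G_i$ sum to zero, so their positive and negative parts have equal sums. Hence

$$\sum_i\theta_i|\Delta\varphi\cdot G_i|\le K\rho^2.$$

If $l\ge1$, then $\sum_i\theta_i|G_i|\ge S/2\ge\rho^2/(2\delta)$. So some index $i$, depending only on the first element, has $\theta_i|G_i|\ge\rho^2/(2(n+1)\delta)$. For this index

$$\big|\Delta\varphi\cdot G_i\big|\le K\delta\,|G_i|.$$

Keep the first element fixed. All vectors $\bar\varphi'$ of the class then lie in a ball of radius $K\rho$ and in a slab of width $K\delta$. The class can thus be split into at most $K(\rho/\delta)^{H+t-1}$ subclasses, on each of which $|\Delta\varphi|\le\delta$. For $l=0$ this follows directly from (3.4).

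*Step 4: the measure of a subclass.* Fix a reference element of the subclass, marked by primes. By (2.2), the prices and expenditures at all vertices occurring in the subclass are within $K\delta$ of those at $y'^1$.

By admissibility, the first equation of (3.2) holds with $r=\sum_i\theta_ir^i$. Apply (2.3) to the rows of $L$ at each vertex and average. With (3.4) this gives $|\eta-\eta'|\le K\rho$.

The second equation of (3.2) holds at every vertex. So $\tau$ is within $K\delta$ of the affine function of $\eta$ obtained by inserting the prices and expenditures at $y'^1$. Also $|p-p'|\le K\delta$. The subclass is therefore contained in a set of measure $K\rho^k\delta^{H+t}$.

*Step 5: summation.* Level $l$ is covered by sets of total measure at most

$$K\rho^{-(H+t)}(\rho/\delta)^{H+t-1}\rho^k\delta^{H+t}=K\delta\rho^{k-1}.$$

The values of $\rho$ form a geometric sequence between $\delta$ and $K\sqrt\delta$. So the measure of $T$ is at most $K$ for $k=0$, at most $K\delta\log m$ for $k=1$, and at most $K\delta^{(k+1)/2}$ for $k\ge2$. Each simplex has volume at least $m^{-t}/K$. Dividing by this number and integrating over $\omega_0$ completes the proof. □

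**Theorem 3.4.** Let Assumption 2.1 hold. If $n\ge5$, or if $n\ge3$ and $c\in\{0,v\}$, then for all $m$

$$\int_\Omega N_m(\omega)\,d\omega\le Km^{n/2}.$$

If $n=2$ and $c\in\{0,v\}$, the integral is at most $Km\log(m+1)$.

*Proof.* The values $m<m_0$ are absorbed in $K$. If $c=0$, take the rows $e(j)$, $j\in I^0$, and $d=\sum_{j\in I^+}e(j)$. If $c=v$, or if $c\ne0$ and $t=n$, take the rows $e(j)-c$, $j\in I^0$, and $d=e$. These pairs are admissible with $k=t-1$. Lemma 3.3 gives $Km$ for $t=1$, $Km\log m$ for $t=2$, and $Km^{t/2}$ for $t\ge3$.

In the remaining case $n\ge5$ and $t\le n-1$. Take $d=e$. For $t\le2$ take $k=0$, which gives at most $Km^2$. For $t\ge3$ fix $j_0\in I^0$ and take the $k=t-2$ rows $e(j)-e(j_0)$, $j\in I^0\setminus\{j_0\}$. This gives $Km^2\log m$ for $t=3$ and $Km^{(t+1)/2}$ for $t\ge4$. All these bounds are $O(m^{n/2})$. □

Finally we let the grid size tend to zero. Let $P_s(\omega)$ be the set of $p\in A(s)$ such that $z-(c\cdot z)e$ conforms to $s$ for some $z\in\sum_hD_h(p)-W$. The union $P(\omega)$ of these sets consists of the prices allowed by the exact adjustment process.

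**Theorem 3.5.** Let Assumption 2.1 hold and let $c\in\{0,v\}$. Then

$$\int_\Omega\mathcal H^1(P(\omega))\,d\omega<\infty.$$

Every sequence of paths of the algorithm with $m\to\infty$ has a subsequence converging in the Hausdorff metric. Every limit lies in $P(\omega)$. For almost all $\omega$, every limit contains an arc of finite length from $v$ to an equilibrium, where the arc may reduce to a point if $v\in E(\omega)$.

*Proof.* The correspondence $P$ has a closed graph, so the integrand is measurable. Fix $s$ and the admissible pair with $k=t-1$ from the previous proof. By Lemma 2.7, the equations (3.2) define a Lipschitz map $F_s(\xi,\omega_0)=\omega$, for $\xi\in\Xi(A(s))$ and $\omega_0$ in a large closed ball. The vector $\xi$ has $H+t$ coordinates and $(\tau,\eta)$ has $H+t-1$. So (F2) applies to $F_s$.

Let $p\in P_s(\omega)$, with demands $x^h$. The argument of Lemma 2.3 gives $\sum_hx^h\le B_0e$. The argument of Lemma 2.5 then provides weights which make these data a state with $r=\sum_hx^h$. This state satisfies (3.2). Hence $P_s(\omega)$ is contained in the image of $F_s^{-1}(\omega)$ under the Lipschitz map $\xi\mapsto p$. This proves the integral bound.

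Convergent subsequences exist because $S^n$ is compact. A limit $\Gamma$ is compact and connected. It contains $v$ and a limit of complete points, which is an equilibrium.

Let $p\in\Gamma$. Along a subsequence, $p$ is a limit of $s$-complete points for one $s$, and the interpolated bundles converge. By Lemma 2.3 and (2.1), their limits lie in $D_h(p)$. Conformity is a closed condition, so $p\in P_s(\omega)$. Thus $\Gamma\subset P(\omega)$, and (F3) applies for almost all $\omega$. □

## 4. Sharpness results

In this section $v=c=e/(n+1)$ and $H=1$. We construct an economy whose demand jumps across a hyperplane. The hyperplane is tilted so that the distance of a nearby vertex to it encodes residues of the other coordinates. This lets us force each coordinate to sweep an interval whenever the next one completes a period. Such nested oscillations are familiar from Klee and Minty (1972).

Let $M=(n+1)!$. Choose distinct primes $\pi_2,\dots,\pi_n>8nM$, let $\pi$ be their product, and put $k_0=4nM\pi$. On the hyperplane $e\cdot p=1$ we use the affine coordinates

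$$q_j=p_j-\frac1{n+1}\quad(2\le j\le n-1),\qquad q_n=p_n-p_{n+1},$$

$$q_1=p_1-\frac1{n+1}+\sum_{j=2}^n\frac{q_j}{\pi_j}+\frac1{2M\pi}.$$

Each coordinate varies by at most $\delta$ on a simplex. For $x\in R^{n+1}$ define $\zeta(x)\in R^n$ by requiring $p\cdot x+\zeta(x)\cdot q$ to be constant on the hyperplane. The map $\zeta$ is linear and onto, and its kernel is spanned by $e$.

Let $m$ be odd and put $\kappa=1/(2mM\pi)$, so that $\delta=k_0\kappa$. At a vertex the numbers $mMq_j$, $j\ge2$, are integers, and $k=q_1/\kappa$ is an odd integer with

$$k\equiv 2(\pi/\pi_j)\,mMq_j+m\pmod{\pi_j}.$$

So $k$ determines the residue of $mMq_j$ modulo $\pi_j$. Put $\chi_j(k)=1$ if this residue lies in $[0,\pi_j/2)$ and $\chi_j(k)=-1$ otherwise. Put $\chi_{n+1}(k)=1$. Define

$$f_m(q)=\max\Big\{0,\ \max_{k\text{ odd},\,|k|\le k_0}\Big[kq_1-\frac{\kappa k^2}2+\frac{\kappa}{5n}\sum_{j=2}^n\chi_{j+1}(k)\sin(\sqrt m\,q_j)\Big]\Big\}.$$

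The trigonometric term is smaller than $\kappa/5$ in absolute value, and its second derivatives are at most one in absolute value. This gives the following properties.

(i) $f_m+\sum_{j\ge2}q_j^2$ is convex, $f_m\ge0$, and $f_m=0$ when $|q_1|\le\kappa/4$.

(ii) $f_m$ has Lipschitz constant at most $k_0$ in $q_1$, and at most $m^{-1/2}$ in each other coordinate.

(iii) Near a vertex with $q_1=k\kappa$ and $|k|\le k_0$, the function $f_m$ equals the bracket with index $k$.

Let $\gamma(m)>0$ be any sequence tending to zero, and put $\varepsilon_i=2^{-i}/k_0$. Choose odd integers $m_i$ with

$$m_1>4k_0,\qquad m_{i+1}\ge m_i^2,\qquad\gamma(m_i)\le\varepsilon_i^{\,n},\qquad\varepsilon_i\sqrt{m_i}\to\infty.$$

Define

$$f(q)=|q_1|+\sum_{j\ge2}q_j^2+\sum_{i\ge1}\varepsilon_if_{m_i}(q),\qquad u(x)=\min_{p\in S^n}\,[\,p\cdot x+f(q(p))\,].$$

The function $f$ is finite and convex. The function $u$ satisfies Assumption 2.1, with $u(x+\theta e)=u(x)+\theta$.

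Let $s=(0,\dots,0,+1,-1)$. Let $O$ be the set of interior points $\omega$ of $\Omega$ with the following two properties. First, $|\zeta_1(\omega)|<1$. Second, the point $p^*$ with coordinates

$$q^*_1=0,\qquad q_j^*=\zeta_j(\omega)/2\quad(j\ge2)$$

is positive, with $p^*_n$ its only largest and $p^*_{n+1}$ its only smallest component. Then $p^*$ lies in no region other than $A(s)$. Both properties hold when $\zeta(\omega)=(0,\dots,0,2/(n+1))$. So $O$ is open, and it is nonempty when $\beta-\alpha$ is large.

**Lemma 4.1.** Let $\alpha$ be large enough. If $p$ is interior and $x\in D_1(p)$, then $\zeta(x)$ is a subgradient of $f$ at $q(p)$. For $\omega\in O$ we have $E(\omega)=\{p^*\}$.

*Proof.* Let $p\in S^n$. On the budget plane, $u(x)\le p\cdot\omega+f(q(p))$. Equality holds if and only if $p$ minimizes $f-\zeta(x)\cdot q$ on $S^n$.

Choose $x$ on the budget plane with $\zeta(x)$ a subgradient at $q(p)$. The subgradients over $S^n$ are bounded, so $x-(p\cdot\omega)e$ is bounded independently of $p$ and $\omega$. For large $\alpha$ we thus have $0\le x\le2\beta e$, and $x\in X$. Hence equality holds for every demanded bundle, which proves the first assertion.

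If $p$ is an equilibrium, then $u(\omega)\ge p\cdot\omega+f(q(p))$. So $p$ minimizes $f-\zeta(\omega)\cdot q$ on $S^n$. By (i), the only minimizer is $p^*$. □

Fix $\omega\in O$. Let $Q$ be a closed ball around $p^*$ in the price hyperplane. We take it so small that the ball with twice the radius is interior to $S^n$ and meets no region other than $A(s)$. For $m=m_i$ put

$$R=\frac{\varepsilon_i}{10nM\pi\sqrt m},\qquad C_j=\cos(\sqrt m\,q_j^*).$$

**Lemma 4.2.** Let $m=m_i$ with $i$ large, and let $p\in Q$ be $s$-complete. Then $|q_1|\le\delta$, and for $2\le j\le n-1$

$$|2(q_j-q^*_j)+R\,\bar\chi_{j+1}C_j|\le|q_j-q_j^*|+K/m, \tag{4.1}$$

where $\bar\chi_{j+1}$ interpolates the values of $\chi_{j+1}$ at the vertices. If $p$ is complete, (4.1) also holds for $j=n$.

*Proof.* The components of $\bar g(p)$ sum to zero and the first $n-1$ vanish. So $\bar z(p)$ is a combination of $e$ and $e(n)-e(n+1)$. Hence $\zeta_j(\bar x(p))=\zeta_j(\omega)$ for $j\le n-1$. At a complete point this also holds for $j=n$.

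By (i) and convexity, the first component of a subgradient of $f$ is at least $1$ when $q_1>0$ and at most $-1$ when $q_1<0$. No vertex has $q_1=0$, and $|\zeta_1(\omega)|<1$. So both signs occur in the simplex containing $p$, and $|q_1|\le\delta$ on that simplex.

Near each of its vertices, the terms of $f$ with index below $i$ vanish, by (i) and $m_i>4k_0m_{i-1}$. The term with index $i$ is given by (iii). By (ii), the later terms together have Lipschitz constant at most $1/m$ in $q_j$, $j\ge2$. The $j$-th component of a subgradient at the vertex is therefore

$$2q_j+R\,\chi_{j+1}(k)\cos(\sqrt m\,q_j)+O(1/m).$$

The function $R\cos(\sqrt m\,q_j)$ has Lipschitz constant at most one. Averaging over the vertices thus gives, in the coordinates of $p$,

$$2q_j^*=2q_j+R\,\bar\chi_{j+1}\cos(\sqrt m\,q_j)+O(1/m).$$

Replacing the cosine by $C_j$ changes the right side by at most $|q_j-q_j^*|$. □

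**Theorem 4.3.** Let $n\ge2$, let $v=c=e/(n+1)$, and let $\gamma(m)>0$ tend to zero. There are a one-consumer economy satisfying Assumption 2.1, a box $\Omega$ and a nonempty open set $O\subset\Omega$ with the following property. For almost all $\omega\in O$, the end point $\bar p^{\,m}$ and the actual number of steps $T_m$ of the algorithm satisfy

$$\limsup_{m\to\infty}\frac{\operatorname{dist}(\bar p^{\,m},E(\omega))}{\gamma(m)\,m^{-1/2}}=\infty,\qquad\limsup_{m\to\infty}\frac{T_m}{\gamma(m)\,m^{n/2}}=\infty.$$

*Proof.* Take the economy above. By the Riemann–Lebesgue lemma, $\prod_{j=2}^nC_j^2$, as a function of $\omega$, converges weakly to $2^{1-n}$ as $i\to\infty$. By dominated convergence it cannot tend to zero on a set of positive measure. For almost every $\omega\in O$ there is therefore a subsequence of the $m_i$ along which all $|C_j|$ are bounded away from zero.

Fix such an $\omega$ and take $m=m_i$ large in this subsequence. Below, $c_1,c_2,\dots$ are positive numbers independent of $i$. Since $mR\to\infty$, we may assume $K/m\le R|C_j|/2$. Inequality (4.1) then has two consequences.

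- It gives $|q_j-q_j^*|\le2R$.
- If $\bar\chi_{j+1}=\pm1$, then $q_j-q^*_j$ has the sign opposite to $\bar\chi_{j+1}C_j$, and $|q_j-q^*_j|\ge R|C_j|/6$.

The end points converge to the only equilibrium $p^*$, so Lemma 4.2 applies to them. As $\bar\chi_{n+1}=1$, we obtain

$$|\bar p^{\,m}-p^*|\ge c_1\varepsilon_im^{-1/2}.$$

Since $\gamma(m_i)\le\varepsilon_i^{\,n}$, this proves the first assertion.

The point $v$ lies in every region, so $v\notin Q$. Consider the part of the path after its last visit to the boundary of $Q$. It consists of $s$-complete points. On it, $q_1,\dots,q_{n-1}$ stay within $O(m^{-1/2})$ of their values at $p^*$. Hence $q_n$ changes by at least $c_2$.

Call a subpath a *period of $q_j$* if the values of $mMq_j$ at its ends differ by $\pi_j$. The part just considered contains at least $c_3m$ nonoverlapping periods of $q_n$.

Let $2\le j\le n-1$. A period of $q_{j+1}$ contains points at which $mMq_{j+1}$ is congruent to $\pi_{j+1}/4$ and to $3\pi_{j+1}/4$ modulo $\pi_{j+1}$. On a simplex this coordinate varies by at most $2nM<\pi_{j+1}/4$. So $\bar\chi_{j+1}$ equals $1$ at the first point and $-1$ at the second. The values of $q_j$ at these points then differ by at least $R|C_j|/3$. Each period of $q_{j+1}$ therefore contains at least

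$$\Big\lfloor\frac{mMR|C_j|}{3\pi_j}\Big\rfloor\ge c_4\varepsilon_i\sqrt m$$

nonoverlapping periods of $q_j$.

By induction, the path contains at least $c_3m\,(c_4\varepsilon_i\sqrt m)^{n-2}$ nonoverlapping periods of $q_2$. Each of them contributes more than $\delta$ to the total variation of $q_2$, whereas one step contributes at most $\delta$. Consequently

$$T_m\ge c_5\,\varepsilon_i^{\,n-2}m^{n/2},$$

which proves the second assertion. □
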